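# A Short Proof of Double Robustness for Imputation with Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression with a censored response, and the imputation mapping that Rubin and van der Laan (2005) build from the score operator and the inverse information operator. Their main result is that this mapping has the same regression function as the response if either the full data distribution or the censoring mechanism is correctly specified. We prove it by using one change of measure to reduce the first case to the second, which is immediate. No Hilbert space geometry, Bayes formula or auxiliary lemma is needed, and the original square integrability and injectivity assumptions can be dropped. We also examine the original requirement that the likelihood ratio of two censoring mechanisms be a function of the observed data, and show that it cannot be omitted.

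## 1 Introduction

A regression algorithm written for complete data can be applied to censored data once every response has been replaced by an observable surrogate with the same conditional mean. Rubin and van der Laan (2005), hereafter RvdL, gave a general construction of such a surrogate from working models for the full data and the censoring. Their central theorem, Lemma 2.1 of that paper, says that only one of the two models has to be right. This *double robustness* is what connects their construction to their risk bounds, which concern general imputation schemes and are not reproved here.

The case of a correct censoring model is immediate. For a correct full data model, we know of three kinds of argument.

- **Orthogonality.** RvdL adapt the theory in van der Laan and Robins (2003). They form two Hilbert spaces for each covariate value, verify that the score operator keeps its adjoint in them, deduce that the surrogate is orthogonal to censoring scores, show that a centered likelihood ratio is such a score, and integrate against a conditional distribution. These are their displays (123)–(129). Ying (2024) obtains double robustness of influence curves more abstractly, from tangent spaces and convexity.

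- **Explicit calculation.** For a particular data structure one can work with a formula for the surrogate. See Rubin and van der Laan (2007) and Sandqvist (2024) for right censoring.

- **Bayes' rule.** One can first prove that the conditional distribution of the full data given the observed data is free of the censoring mechanism, and then iterate expectations. As we recall it, this is how Tsiatis (2006, chapter 10) treats unconditional estimating equations with finitely many coarsening patterns.

The third argument is the simplest we know and the closest to ours. We owe to it the idea of comparing the surrogate with the full data function from which it was built. Our simplification is that its preliminary result on conditional distributions is unnecessary, because the comparison follows directly from the definition of the surrogate. This has two benefits.

- The proof consists of one displayed line and a reduction to the immediate case. Since it never forms a distribution of the full data given the observed data or the covariates, it applies unchanged to arbitrary sample spaces and to conditional means.

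- It needs no second moments and no inverse operator, so it proves somewhat more than the original statement.

Section 2 states the result and compares its hypotheses with those of RvdL. Section 3 illustrates them for the four data structures of that paper. Section 4, which the main proof does not use, relates them to coarsening at random. Proofs are collected in the appendix.

## 2 Formal Setup and Main Result

Let $X\in\mathcal X$ be the *full data*, $C$ a *censoring variable*, and $O=\Phi(X,C)\in\mathcal O$ the *observed data*. Write $\alpha(o)$ for the set of $x$ such that $\Phi(x,c)=o$ for some $c$. The set of pairs $(x,o)$ with $x\in\alpha(o)$ is assumed measurable and serves as our sample space.

A distribution $F$ for $X$ and a conditional distribution $G$ for $O$ given $X$ determine a joint law. We consider a true law and a working law,

$$P(dx,do)=F(dx)\,G(do|x),\qquad P_1(dx,do)=F_1(dx)\,G_1(do|x), \tag{1}$$

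with expectations $E$ and $E_1$. The response $Y=Y(X)$ is integrable. The covariate $Z$ belongs to both the full and the observed data, meaning that $\sigma(Z)\subset\sigma(X)$ and $\sigma(Z)\subset\sigma(O)$. The target is $m(Z)=E[Y|Z]$.

The *double robust mapping* is a function $A=A(O)$ of the form

$$A=E_1[s(X)|O], \tag{2}$$

where $s$ is chosen so that

$$\int A(o)\,G_1(do|x)=Y(x)\quad\text{for almost all }x. \tag{3}$$

In the notation of RvdL, (2) reads $A=l_{F_1,G_1}(s)$ for the score operator $l_{F_1,G_1}$, and (3) reads $I_{F_1,G_1}(s)=Y$ for the information operator $I_{F_1,G_1}(s)=E_1[E_1[s|O]|X]$. Thus $A$ is their $A_{\mathrm{DR}}(O|F_1,G_1)$.

When $F\neq F_1$, two conventions are needed to give the theorem a meaning, and both are implicit in displays (121)–(122) of RvdL. First, $A$ is $P$-integrable, so that $E[A|Z]$ is defined. Second, since (2) determines $A$ only up to $P_1$-null sets, the version used must satisfy (3) almost everywhere under $F$ as well as $F_1$. Every version does so if $F\ll F_1$. The second convention is unavoidable: in the uncensored case $O=X=Z$ it is identical to the conclusion. When $F=F_1$, neither convention is an extra assumption.

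**Lemma 2.1.** *In the setting above, suppose that*

*i) equations (2) and (3) hold for some $F_1$-integrable function $s$;*

*ii) there is a measurable $r:\mathcal O\to[0,\infty)$ such that $G(do|x)=r(o)\,G_1(do|x)$ for $F$-almost all $x$.*

*If $G=G_1$ or $F=F_1$, then*

$$E[A|Z]=m(Z)\quad\text{a.s.} \tag{4}$$

□

This contains Lemma 2.1 of RvdL. Their first condition is that $I_{F_1,G_1}$ be one-to-one and that $I_{F_1,G_1}(s)=Y$ have a solution in $L^2(F_1)$, which implies i). Their second is that $G(\cdot|x)\ll G_1(\cdot|x)$ for $F$-almost all $x$, with a derivative belonging to $L^2(P_{F_1,G_1})$. That space consists by definition of square integrable functions of $O$, so this is ii) together with $E_1[r^2]<\infty$. They also assume coarsening at random, which we need only as it is expressed in ii).

The idea of the proof is as follows. If $F=F_1$, changing the censoring mechanism reweights the joint law by a function of $O$. By (2), no such weight can distinguish $A$ from $s(X)$. But $s(X)$ is a full data variable, so its regression on $Z$ does not depend on the censoring mechanism. We may therefore compute as if $G=G_1$.

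## 3 Examples

In each example of RvdL, $C$ is independent of $X$ given an observed vector $W$. We assume this under both laws, along with $G(\cdot|x)\ll G_1(\cdot|x)$. Condition ii) can then be checked by inspection. Below, $g$ and $g_1$ are the conditional densities of $C$ given $W$ with respect to a common dominating kernel, and a ratio with zero denominator is set to zero.

### 3.1 A Missing Response

Let $X=(W,Y)$ and $O=(W,C,CY)$ with $C\in\{0,1\}$. Put $p=g(1|W)$, $p_1=g_1(1|W)$ and $Q_1=E_1[Y|W]$, and suppose $p_1$ is bounded away from zero. Conditions i) and ii) hold with

$$s=Q_1+\frac{Y-Q_1}{p_1},\qquad A=Q_1+\frac{C(Y-Q_1)}{p_1},\qquad r=C\frac{p}{p_1}+(1-C)\frac{1-p}{1-p_1}. \tag{5}$$

Dropping the moment condition on $r$ matters even here. Suppose $W$ is uniform on $(0,1)$ under both laws, $p=1/2$ and $p_1=1-W/2$. Then $E_1[r^2]\ge E_1[1/(2W)]=\infty$. The original lemma excludes this case, while Lemma 2.1 covers it.

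### 3.2 Point Treatments and Current Status Data

For a point treatment, $X=(W,\{Y_c\})$ and $O=(W,C,Y_C)$. For current status data, $X=(W,Y)$ and $O=(W,C,1\{Y\le C\})$. Both $W$ and $C$ are observed in either case, and ii) holds with

$$r=\frac{g(C|W)}{g_1(C|W)}. \tag{6}$$

### 3.3 Right Censoring

Let $X=(W,Y)$ and $O=(W,\tilde Y,\Delta)$, where $\tilde Y=\min(Y,C)$ and $\Delta=1\{Y\le C\}$. Write $S(t|W)=\Pr(C\ge t|W)$, and $S_1$ for its working counterpart. Given $X$, the law of $O$ consists of the law of $C$ below $Y$ and an atom of mass $S(Y|W)$. Hence ii) holds with

$$r=(1-\Delta)\frac{g(\tilde Y|W)}{g_1(\tilde Y|W)}+\Delta\frac{S(\tilde Y|W)}{S_1(\tilde Y|W)}. \tag{7}$$

## 4 Coarsening at Random and the Likelihood Ratio

Coarsening at random originates with Heitjan and Rubin (1991). For its formulations on general spaces, see Jacobsen and Keiding (1995), Gill et al. (1997) and Cator (2004). If it is defined by requiring densities relative to a reference mechanism to be functions of $O$, then ii) follows from absolute continuity by dividing one density by the other.

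RvdL use a pairwise definition: for all $x,x'$ in a set of probability one,

$$G(do|x)=G(do|x')\quad\text{on }\{o:\ x,x'\in\alpha(o)\}. \tag{8}$$

Within the statement of their second condition, they cite Gill et al. (1997) for the fact that the derivative is a function of $O$. One may therefore ask whether this part of the hypothesis could be deduced from (8). The next lemma gives an elementary case in which it can, and the one after shows that in general it cannot.

**Lemma 4.1.** *Let the points of $\mathcal X$ be measurable. Let $\mathcal X_0$ be a set of $F$-probability one on which both $G$ and $G_1$ satisfy (8), and on which $G(do|x)=\rho(o|x)\,G_1(do|x)$ for a jointly measurable $\rho\geq 0$. Suppose there are a measurable map $\xi:\mathcal O\to\mathcal X$ and, for each $x\in\mathcal X_0$, a countable set $N_x\subset\mathcal X_0$ such that*

$$\xi(o)\in\alpha(o)\cap N_x\quad\text{for }G_1(\cdot|x)\text{-almost all }o. \tag{9}$$

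*Then ii) holds with $r(o)=\rho(o|\xi(o))$.* □

The map $\xi$ completes an observation to a compatible full data value. If $\mathcal X$ is countable, it can select the first point of $\alpha(o)\cap\mathcal X_0$. For missing, right censored or current status responses with $\mathcal X_0=\mathcal W_0\times\mathbb R$, it can keep $W$, keep $Y$ when $Y$ is seen, and otherwise insert a compatible integer.

**Lemma 4.2.** *There are laws with $F=F_1$ for which (4) fails, although*

*a) $G$ and $G_1$ satisfy (8) for all $x,x'$;*

*b) $I_{F_1,G_1}$ is one-to-one on $L^2(F_1)$ and has $Y$ in its range;*

*c) $G(\cdot|x)\ll G_1(\cdot|x)$ for every $x$, with derivative at most $2$.* □

Thus the requirement that the derivative be a function of $O$ must be read as a hypothesis of the original theorem, as we have read it. No proof could replace it by (8) and a moment bound.

## 5 Discussion

The proof shows what each ingredient of the construction does. Equation (3) makes the surrogate unbiased under one censoring mechanism, whatever the full data distribution. Equation (2) makes its regression function the same under all mechanisms satisfying ii), provided the full data distribution is $F_1$. Solving the information equation is a way of obtaining both properties at once, and uniqueness of the solution plays no part.

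Hilbert space theory remains the natural tool for showing that a solution exists and for studying efficiency. Likewise, the risk bounds of RvdL keep their own moment and boundedness assumptions. Only the double robustness identity has been freed of them.

## Appendix

Besides the tower property, we use the following textbook rule (Billingsley, 1995, Theorem 34.3). Under any probability law, if $V$ is a function of $O$ and both $U$ and $VU$ are integrable, then $E[VU|O]=V\,E[U|O]$. In particular, $V\,E[U|O]$ is integrable and has the same mean as $VU$.

**Proof of Lemma 2.1:** If $G=G_1$, then (3) says that $E[A|X]=Y$, and conditioning on $Z$ gives (4).

If $F=F_1$, then $s$ is $P$-integrable, and $dP=r(O)\,dP_1$ by (1) and ii). Let $b$ be the indicator of an event in $\sigma(Z)$. Since $rb$ is a function of $O$, (2) gives

$$E[bs]=E_1[rbs]=E_1[rbA]=E[bA], \tag{10}$$

with integrability passing from left to right. Hence $E[A|Z]=E[s(X)|Z]$. The right side is determined by $F$ alone, so the left side is the same for every $G$ satisfying ii). One such mechanism is $G_1$, with $r=1$, and for it the first case gives the value $m(Z)$. □

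**Proof of Lemma 4.1:** Fix $x\in\mathcal X_0$. For $x'\in N_x$, let

$$D_{x'}=\{o:\ \xi(o)=x'\text{ and }x,x'\in\alpha(o)\}.$$

These countably many sets are measurable and disjoint. By (9) their union has probability one under $G_1(\cdot|x)$, and hence under $G(\cdot|x)$. On $D_{x'}$, applying (8) first to $G$ and then to $G_1$ yields

$$G(do|x)=G(do|x')=\rho(o|x')\,G_1(do|x')=r(o)\,G_1(do|x). \tag{11}$$

Summing over $x'\in N_x$ gives ii). □

**Proof of Lemma 4.2:** Under $F=F_1$, let $X=(U,V)$ be standard bivariate normal. Take $Y=U$ and $Z$ constant. We observe a random projection,

$$O=(C,T),\qquad T=U\cos C+V\sin C,\qquad C\in[0,\pi). \tag{12}$$

Given $X$, let $C$ be uniform under $G_1$, and have density $(1+\operatorname{sgn}(U)\cos 2c)/\pi$ under $G$. Then c) holds.

Two distinct points $x,x'$ have equal projections for exactly one angle in $[0,\pi)$. The set in (8) is therefore null under all the conditional laws involved, which proves a).

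For b), suppose $I_{F_1,G_1}(h)=0$ with $h\in L^2(F)$. Then

$$E_1\big[E_1[h|O]^2\big]=E_1\big[h\,I_{F_1,G_1}(h)\big]=0,$$

so $E_1[h|O]=0$. Let $\hat h$ be the Fourier transform of the finite signed measure $h\,dF$. As $C$ is independent of $X$ under $P_1$, for each real $t$ we have

$$\hat h(t\cos C,t\sin C)=E_1[h\,e^{itT}|C]=0\quad\text{a.s.} \tag{13}$$

By continuity $\hat h$ vanishes everywhere, so $h=0$ a.s. and the operator is one-to-one. Next take $s=2U$. Normality gives

$$A=E_1[2U|C,T]=2T\cos C=U+U\cos 2C+V\sin 2C. \tag{14}$$

Averaging over a uniform angle gives $E_1[A|X]=U=Y$, which completes b).

Under $G$, however, $E[\cos 2C|X]=\operatorname{sgn}(U)/2$ and $E[\sin 2C|X]=0$. Thus $E[A|X]=U+|U|/2$, and

$$E[A]=\frac{1}{\sqrt{2\pi}}\neq 0=E[Y]. \tag{15}$$

Since $Z$ is constant, (4) fails. □
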